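# A short convergence proof for Dong's extended splitting methods under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone inclusion; Splitting method; Relaxation parameter; Weak convergence; Counterexample

**Abstract.** We revisit the convergence theorems for two splitting methods of Dong for systems of three-operator monotone inclusions. They assert weak convergence whenever the relaxation parameters $\theta_k\in(0,2]$ satisfy $\sum_k\theta_k(2-\theta_k)=+\infty$. A linear example shows that this is false in infinite dimensions. We prove a corrected theorem for both methods by one short argument, assuming, as the original proofs do, that a primal–dual solution exists and that the dual parameters are bounded. The divergence condition then gives convergence in finite dimensions. It gives weak convergence in every Hilbert space under one further condition, which holds whenever $\limsup_k\theta_k<2$. In particular, $\theta_k$ may tend to zero. Another example shows that, with unbounded dual parameters, the second method can converge to a non-solution.

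## 1. Introduction

Consider real Hilbert spaces $\mathcal H_1,\dots,\mathcal H_n,\mathcal G$ and the system

$$0\in F_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\qquad i=1,\dots,n. \tag{1}$$

Here $A_i$ and $B$ are maximal monotone, $F_i$ is monotone and continuous, $Q_i:\mathcal H_i\to\mathcal G$ is nonzero, bounded and linear, and $q\in\mathcal G$.

Dong [6] proposed two methods for (1), which descend from the projection methods of [8,14,15]. One is for Lipschitz continuous $F_i$ and the other for uniformly continuous $F_i$. Each takes a primal forward–backward step, a dual resolvent step with parameter $\beta_k$, and a correction step with relaxation $\theta_k\in(0,2]$. The main results [6, Theorems 3.2 and 4.3] state that the primal sequence converges weakly if

$$\sum_{k=0}^\infty\lambda_k=+\infty,\qquad\text{where }\lambda_k:=\theta_k(2-\theta_k). \tag{2}$$

Both proofs also use

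$$\bar\beta:=\sup_k\beta_k<+\infty, \tag{3}$$

which appears as a hypothesis only in the auxiliary result [6, Theorem 4.2].

**These theorems cannot be proved at their printed strength, because they are false, even under (3).** Example 4.1 refutes both. Condition (2) makes the residuals tend to zero along a subsequence, and [6] then argues as if they did so along the whole sequence.

We prove weak convergence to a solution under (2), (3) and the following condition: for some $M>0$,

$$\sum_{m=j}^k\theta_m\le M\Big(1+\sum_{m=j}^k\lambda_m\Big)\qquad\text{for all } j\le k. \tag{4}$$

This only restricts long runs of parameters close to $2$. It holds if $\limsup_k\theta_k<2$. It also holds if, for some $N$ and $\delta>0$, every $N$ consecutive indices include one with $\lambda_k\ge\delta$. In finite dimensions we do not need it.

The shortest earlier route known to us treats such methods as relaxed projections onto separating half-spaces, following Solodov and Svaiter [12]. General theorems of this kind are due to Bùi and Combettes [5, Section 4], Giselsson [7], and Marcavillaca and Roldán [10, Theorem 3.5]. They keep the relaxation parameters away from $0$ and $2$. In finite dimensions, condition (2) is familiar from Konnov's combined relaxation methods [9].

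From this literature we take the half-space estimate, the monotone-plus-skew operator of [4], and Opial's argument [11]. We claim no novelty for them. What we add is a comparison of the algorithm's residual with that of one fixed resolvent. A single monotonicity inequality, in the spirit of the error bounds in [13], bounds each residual by a multiple of the other. A summation argument akin to [1, Proposition 2] then finishes the proof.

This replaces the two separate analyses in [6]. It needs no characteristic operator, no eigenvalue estimate and no case distinction on the limit of the steplengths. Nor does it use the nonlinear kernels of [5,7,10] or any earlier convergence theorem.

Section 2 recalls the methods, and Section 3 contains the whole convergence proof. Section 4 gives the counterexamples, Section 5 treats the dual-first method, and Section 6 concludes. Appendix A lists the textbook facts that we use and checks that the back-tracking terminates.

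## 2. Methods

Write $Qx=\sum_iQ_ix_i$ and $w=(x_1,\dots,x_n,u)\in\mathcal W:=\mathcal H_1\times\dots\times\mathcal H_n\times\mathcal G$. Define

$$T(w)=\prod_{i=1}^n\big(F_i(x_i)+A_i(x_i)+Q_i^*u\big)\times\big(B^{-1}(u)-Qx+q\big),\qquad Z=T^{-1}(0). \tag{5}$$

If $(x,u)\in Z$, then $x$ solves (1).

**Assumption 2.1.** The data are as in (1), with $F_i:\mathcal H_i\to\mathcal H_i$, and $Z\ne\emptyset$. For some $l\in\{0,\dots,n-1\}$, the operators $F_1,\dots,F_l$ are linear and skew-adjoint.

Operators $F_i$ with smaller domains are covered by Remark A1. The operator $T$ is the sum of $A_1\times\dots\times A_n\times B^{-1}$ and a continuous monotone map on $\mathcal W$. It is therefore maximal monotone by Fact A1(i).

Fix $t,\rho\in(0,1)$ and $\varepsilon\in(0,2\rho)$. Put $\rho_i=1$ for $i\le l$ and $\rho_i=\rho$ for $i>l$. *Back-tracking* starts from the previous steplength, or from $1/t$ times it in the strongly monotone case, and multiplies by $t$ until the stated tests hold.

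### 2.1. The Lipschitz continuous case

Here each $F_i$ is $\kappa_i$-Lipschitz continuous, and we set $\Omega=\mathcal W$. We denote the projection onto $\Omega$ by $P_\Omega$.

**Algorithm 2.1** ([6, Algorithm 2.1]).

*Step 0.* Take $w^0=(x^0,u^0)\in\Omega$ and initial steplengths $\alpha_{i,-1}>0$. Put $k=0$.

*Step 1.* For each $i$, select $\alpha_{i,k}>0$ so that the vectors

$$\begin{aligned}\bar x_i^k&=(I+\alpha_{i,k}A_i)^{-1}\big(x_i^k-\alpha_{i,k}(F_i(x_i^k)+Q_i^*u^k)\big),\\ z_i^k&=x_i^k-\bar x_i^k,\qquad g_i^k=\alpha_{i,k}^{-1}z_i^k-F_i(x_i^k)+F_i(\bar x_i^k)\end{aligned} \tag{6}$$

pass the test

$$\alpha_{i,k}\langle z_i^k,g_i^k\rangle\ge\rho_i\|z_i^k\|^2. \tag{7}$$

For $i\le l$ every steplength passes, and for $i>l$ back-tracking is used. Take any

$$\beta_k\ge\sum_{i=1}^n\Big(\frac{\varepsilon}{2\alpha_{i,k}}+\frac{\alpha_{i,k}\|Q_i\|^2}{2(2\rho_i-\varepsilon)}\Big) \tag{8}$$

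and compute

$$\bar u^k=(\beta_kI+B^{-1})^{-1}(\beta_ku^k+Q\bar x^k-q),\qquad z_u^k=u^k-\bar u^k. \tag{9}$$

Put $\bar w^k=(\bar x^k,\bar u^k)$ and $z^k=w^k-\bar w^k$. Stop if $z^k=0$.

*Step 2.* Form

$$d^k=\big(g_1^k-Q_1^*z_u^k,\ \dots,\ g_n^k-Q_n^*z_u^k,\ \beta_kz_u^k\big),\qquad\gamma_k=\frac{\langle z^k,d^k\rangle}{\|d^k\|^2}. \tag{10}$$

With $\theta_k\in(0,2]$, put

$$w^{k+1}=P_\Omega(w^k-\theta_k\gamma_kd^k). \tag{11}$$

Increase $k$ by one and return to Step 1.

Conditions (7) and (8) are rearrangements of [6, (20) and (29)].

### 2.2. The continuous case

Here no Lipschitz condition is imposed. As in [6], each $\operatorname{dom}A_i$ is assumed closed, so it is convex by Fact A1(iii). Set $\Omega=\operatorname{dom}A_1\times\dots\times\operatorname{dom}A_n\times\mathcal G$ and fix $\tau>1$.

**Algorithm 2.2** ([6, Algorithm 2.2]). Proceed as in Algorithm 2.1 with this $\Omega$ and a common steplength $\alpha_{i,k}=\alpha_k$. Back-track until, for every $i$, both (7) and

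$$\alpha_k\|g_i^k\|^2\le\tau\langle z_i^k,g_i^k\rangle \tag{12}$$

hold.

Test (12) is [6, (39)]. In [6] the direction of this method is scaled by $\alpha_k$, which leaves $\gamma_kd^k$ unchanged.

## 3. Weak convergence in both cases

The proof uses only three properties of the direction $d^k$.

**Lemma 3.1.** *Under Assumption 2.1 and (3), for either algorithm there are $c,L>0$ such that, for all $k$,*

$$d^k\in T(\bar w^k),\qquad\langle z^k,d^k\rangle\ge c\|z^k\|^2,\qquad\|d^k\|\le L\|z^k\|. \tag{13}$$

**Proof.** We drop the index $k$. By (6) and (9),

$$g_i\in F_i(\bar x_i)+A_i(\bar x_i)+Q_i^*u,\qquad\beta z_u\in B^{-1}(\bar u)-Q\bar x+q,$$

which gives $d\in T(\bar w)$. Young's inequality gives

$$\langle Q_iz_i,z_u\rangle\le\frac{2\rho_i-\varepsilon}{2\alpha_i}\|z_i\|^2+\frac{\alpha_i\|Q_i\|^2}{2(2\rho_i-\varepsilon)}\|z_u\|^2 .$$

Hence, by (7) and (8),

$$\langle z,d\rangle=\sum_i\big(\langle z_i,g_i\rangle-\langle Q_iz_i,z_u\rangle\big)+\beta\|z_u\|^2\ge\sum_i\frac{\varepsilon}{2\alpha_i}\big(\|z_i\|^2+\|z_u\|^2\big).$$

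Conditions (3) and (8) force $\varepsilon/(2\bar\beta)\le\alpha_i\le4\bar\beta/\|Q_i\|^2$, and the upper bound yields $c$.

Finally, $\|g_i\|\le(\alpha_i^{-1}+\kappa_i)\|z_i\|$ in Algorithm 2.1, while (12) gives $\|g_i\|\le\tau\alpha_i^{-1}\|z_i\|$ in Algorithm 2.2. With (3) and (10), the lower bound on $\alpha_i$ yields $L$. □

Thus $w^k\in Z$ if the algorithm stops, and $\gamma_k>0$ is well defined otherwise. This observation does not use (3).

**Theorem 3.1.** *Let Assumption 2.1 and (3) hold. Let $\{w^k\}$ be an infinite sequence generated by Algorithm 2.1 or 2.2, in the setting of Section 2.1 or 2.2 respectively.*

*(a) There is $\hat\gamma>0$ such that, for all $w^*\in Z$ and all $k$,*

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\hat\gamma\lambda_k\|w^k-\bar w^k\|^2. \tag{14}$$

*(b) If (2) holds, a subsequence converges weakly to a point $w^\infty\in Z$. If also $\dim\mathcal W<\infty$, then $w^k\to w^\infty$.*

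*(c) If (2) and (4) hold, then $w^k\rightharpoonup w^\infty$. In particular, $\{x^k\}$ converges weakly to a solution of (1).*

**Proof.** (a) Put $s^k=\gamma_kd^k$. By (10) and (13),

$$\langle z^k,s^k\rangle=\|s^k\|^2,\qquad(c/L)\|z^k\|\le\|s^k\|\le\|z^k\|. \tag{15}$$

Monotonicity of $T$ gives $\langle\bar w^k-w^*,s^k\rangle\ge0$, that is, $\langle w^k-w^*,s^k\rangle\ge\|s^k\|^2$. Since $w^*\in\Omega$,

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*-\theta_ks^k\|^2\le\|w^k-w^*\|^2-\lambda_k\|s^k\|^2 .$$

This proves (14) with $\hat\gamma=(c/L)^2$. Consequently $\{w^k\}$ is bounded, $\|w^k-w^*\|$ converges for each $w^*\in Z$, and

$$\sum_k\lambda_k\|z^k\|^2<+\infty. \tag{16}$$

(b) By (2) and (16), there is a subsequence along which $z^k\to0$ and $w^k$ has a weak limit $a$. Along it, $\bar w^k\rightharpoonup a$ and $d^k\to0$. So, whenever $v\in T(y)$,

$$0\le\langle\bar w^k-y,d^k-v\rangle\to\langle a-y,-v\rangle,$$

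and $a\in Z$ by maximality. In finite dimensions, the convergent sequence $\|w^k-a\|$ must then have limit zero. This proves (b) with $w^\infty=a$.

If $b$ is another limit obtained in this way, then $\|w^k-a\|^2-\|w^k-b\|^2$ converges, and hence so does $\langle w^k,a-b\rangle$. Thus $\langle a,a-b\rangle=\langle b,a-b\rangle$, so $b=a$. By boundedness,

$$w^k\rightharpoonup w^\infty\ \text{ along every subsequence on which } z^k\to0. \tag{17}$$

(c) By (17), it suffices to show that $z^k\to0$. Let $J=(I+T)^{-1}$ and $e^k=w^k-Jw^k$. Then $e^k\in T(Jw^k)$ and $\bar w^k-Jw^k=e^k-z^k$, so monotonicity gives $\langle e^k-z^k,d^k-e^k\rangle\ge0$. Expanding and using (13), we obtain

$$\|e^k\|^2+c\|z^k\|^2\le(1+L)\|e^k\|\,\|z^k\|. \tag{18}$$

Therefore $\|e^k\|\le(1+L)\|z^k\|$ and $\|z^k\|\le C\|e^k\|$, where $C=(1+L)/c$.

The first bound and (16) give $\sum_k\lambda_k\|e^k\|^2<+\infty$. Since $w^k\in\Omega$, (11) and (15) give $\|w^{k+1}-w^k\|\le\theta_k\|z^k\|$. As $I-J$ is nonexpansive, the second bound now yields

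$$\|e^{k+1}\|\le\|e^k\|+\theta_k\|z^k\|\le\exp(C\theta_k)\|e^k\|. \tag{19}$$

For large $k$, let $j(k)\le k$ be the largest index with $\sum_{m=j(k)}^k\lambda_m\ge1$. By (2), it exists and tends to infinity. This sum is at most $2$ because $\lambda_m\le1$, so (4) gives $\sum_{m=j(k)}^k\theta_m\le3M$. By (19), $\|e^k\|\le\exp(3CM)\|e^m\|$ for $j(k)\le m\le k$. Hence

$$\|e^k\|^2\le\exp(6CM)\sum_{m\ge j(k)}\lambda_m\|e^m\|^2\to0,$$

and $z^k\to0$. □

**Remark 3.1.** Even without (4), the hypotheses of (b) give $\sum_{k:\,w^k\notin U}\lambda_k<+\infty$ for every weak neighbourhood $U$ of $w^\infty$. Indeed, by (17), $\|z^k\|$ is bounded away from zero on these indices, and (16) applies.

**Remark 3.2.** Under (3), Algorithm 2.2 needs only continuity of $F_i$. The uniform continuity in [6, Assumption 4.1] was not used.

## 4. Counterexamples

The proof above does not depend on this section, which shows that neither (4) nor (3) can simply be deleted. Some spaces below are finite-dimensional. To match [6] literally, append coordinates on which all operators and the starting point vanish.

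### 4.1. Failure without (4)

**Example 4.1.** *There are bounded linear skew-adjoint $F,A,B$, with $n=1$, and a common run of Algorithms 2.1 and 2.2 such that $\alpha_k\equiv1$, $\beta_k\in\{1/2,2\}$, $\theta_k\in\{1,2\}$ and (2) holds, but $\{x^k\}$ does not converge weakly.*

The idea is that steps with $\theta_k=2$ preserve the norm, while $\beta_k$ moves the iterate into or out of one fixed coordinate. Steps with $\theta_k=1$ are taken only when they barely reduce the norm.

**Proof.** *The data.* Regard $\mathcal H_1=\ell^2(\{0,1,\dots\};\mathbb C)$ and $\mathcal G=\mathbb C$ as real Hilbert spaces. Subscripts $j$ now denote coordinates, and $\mathrm i^2=-1$. With $f_j=j/(2j+2)$, let

$$(Fx)_j=\mathrm if_jx_j,\qquad(Ax)_j=\mathrm i\Big(\frac1{j+1}-f_j\Big)x_j,\qquad Bu=-\mathrm iu,\qquad Qx=x_0,\qquad q=0 .$$

Then $T$ is bounded, linear and skew-adjoint, and $0\in Z$.

Take $l=0$, $\rho=0.9$, $\varepsilon=0.1$, $\tau=2$ and initial steplength $1$. Since $F$ is skew-adjoint with $\|F\|=1/2$, this steplength always passes (7) and (12). Both values of $\beta_k$ satisfy (8).

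*One step.* Call $w=(x,u)$ *admissible* if $\|w\|\le1$, $u=\mathrm ix_0$ and every $x_j\ne0$. For such $w$, formulas (6), (9) and (10) give $\bar x_0=-\mathrm ix_0$ and $z_u=\mathrm i(1+\mathrm i)x_0/(\beta+\mathrm i)$. Hence

$$d_0=\frac{x_0}{\mu_0},\qquad d_u=\frac u{\mu_0},\qquad\mu_0:=\frac{\beta+\mathrm i}{\beta(1+\mathrm i)}=\begin{cases}(3+\mathrm i)/2,&\beta=1/2,\\(3-\mathrm i)/4,&\beta=2.\end{cases}$$

For $j\ge1$ we have $d_j=(1-\mathrm if_j)z_j=\mathrm i\bar x_j/(j+1)$. Since $x_j=z_j+\bar x_j$,

$$d_j=\frac{x_j}{\mu_j},\qquad\mu_j:=\frac1{1-\mathrm if_j}-\mathrm i(j+1).$$

Put $p_j=\operatorname{Re}\mu_j$ and $a_j=|\mu_j|^{-2}$. Then $a_j\to0$. For $j\ge1$, the numbers $p_j=1/(1+f_j^2)<1$ decrease strictly to $4/5$.

Let $m_0=2|x_0|^2$ and $m_j=|x_j|^2$ for $j\ge1$, so that $\|w\|^2=\sum_jm_j$ and $\|d\|^2=\sum_ja_jm_j$. Since $\langle\bar w,d\rangle=\langle\bar w,T\bar w\rangle=0$, we have $\langle z,d\rangle=\langle w,d\rangle$. Marking the next iterate by $+$, we get

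$$\gamma=\frac{\sum_jp_ja_jm_j}{\sum_ja_jm_j},\qquad m_j^+=\big(1+a_j\theta\gamma(\theta\gamma-2p_j)\big)m_j, \tag{20}$$

$$\|w^+\|^2=\|w\|^2-\theta(2-\theta)\gamma^2\|d\|^2. \tag{21}$$

No $\mu_j$ is real, so the multipliers $1-\theta\gamma/\mu_j$ are nonzero and $w^+$ is admissible.

*Phase I. From an admissible point, iterating with $\theta=2$ and $\beta=1/2$ makes $\|d\|$ arbitrarily small.*

Suppose instead that $\|d\|^2\ge\eta>0$ throughout. Choose $N$ with $a_j\le\eta/2$ for $j>N$. The indices $j\le N$ then carry at least half the weight in the average defining $\gamma$. Since $p_0=3/2>p_1>p_2>\cdots$, it follows that

$$\gamma\ge\tfrac12\big(p_N+\tfrac45\big)>p_{N'}$$

for some fixed $N'$. By (20), $m_{N'}$ grows geometrically, which contradicts $\|w\|\le1$.

*Phase II. From an admissible point, iterating with $\theta=2$ and $\beta=2$ makes $m_0$ tend to the constant $\|w\|^2$.*

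Now $p_0=3/4$ is the smallest $p_j$. Hence $\gamma\ge3/4$ and $m_0$ is nondecreasing. As $m_0$ is positive and bounded, $m_0^+/m_0\to1$, so $\gamma\to3/4$ by (20). From some step on, $\gamma\le4/5<p_j$ for all $j\ge1$. Each such $m_j$ then decreases geometrically to zero, and dominated convergence gives $\sum_{j\ge1}m_j\to0$.

*The run.* Start from an admissible point of norm $1$. In round $\nu=1,2,\dots$, do the following.

1. Run Phase I until $\|d\|^2<2^{-\nu}/9$.
2. At that point take one step with $\theta=1$ and $\beta=1/2$.
3. Run Phase II until $m_0>1/2$.

Since $\gamma\le3/2$, (21) shows that round $\nu$ lowers $\|w\|^2$ by less than $2^{-\nu}/4$. Thus $\|w\|^2>3/4$ throughout, and every round ends. Each round contains a step with $\lambda_k=1$, so (2) holds.

In round $\nu$ we have $|x_0|^2=|\mu_0d_0|^2<2^{-\nu}$ at the end of Phase I, and $|x_0|>1/2$ at the end of Phase II. So the coordinate $x_0^k$ does not converge, and $\{x^k\}$ has no weak limit. □

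Excluding the value $\theta_k=2$ does not help. Each round is finite and depends continuously on its relaxation parameters. Round by round, the value $2$ can therefore be lowered slightly while keeping the strict inequalities that define the run.

### 4.2. Failure without (3)

The analysis in [6, Section 4] is meant to give convergence to a solution even when $\alpha_k\to0$. In that case (8) forces $\beta_k\to\infty$, and the conclusion can fail. A related failure of a purely primal line search, for a different algorithm, is given in [2, Example 3.9].

**Example 4.2.** *With uniformly continuous $F_i$ and $\theta_k\equiv1$, the primal sequence of Algorithm 2.2 can converge to a point that does not solve (1).*

**Proof.** Let $n=2$, $l=0$, $\mathcal H_1=\mathcal H_2=\mathcal G=\mathbb R$, $Q_1=Q_2=1$, $q=0$ and

$$F_1(x)=\operatorname{sign}(x)\sqrt{|x|},\qquad A_1=F_2=B=0,\qquad A_2=I .$$

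The only solution is $0$. Take $\rho=1/2$ and $w^0=(1/256,1,0)$. Then $u^k=\bar u^k=0$ for every choice of $\beta_k$.

Suppose that $x_1>0$ at some step. Then $z_1=\alpha\sqrt{x_1}$, $d_1=F_1(\bar x_1)$ and $d_2=z_2/\alpha=x_2/(1+\alpha)$. By (7) and monotonicity of $F_1$, we have $\alpha d_1=\sigma z_1$ for some $\sigma\in[1/2,1]$. In particular, $\bar x_1>0$. Moreover,

$$\gamma=\alpha\,\frac{\sigma z_1^2+z_2^2}{\sigma^2z_1^2+z_2^2}\in[\alpha,\alpha/\sigma].$$

Hence $0<\bar x_1\le x_1^+\le x_1-\alpha\sqrt{x_1}/2$, which gives $\sqrt{x_1}-\sqrt{x_1^+}\ge\alpha/4$. By induction and summation, $\sum_k\alpha_k\le1/4$, so $\sum_k\gamma_k\le1/2$. Therefore

$$x_2^k=\prod_{m<k}\Big(1-\frac{\gamma_m}{1+\alpha_m}\Big)\ge1-\sum_m\gamma_m\ge\frac12 .$$

Both coordinates decrease and stay positive, so $\{x^k\}$ converges. Its limit is not $0$. □

## 5. The dual-first version of Algorithm 2.1

The method [6, Algorithm 5.1] computes $\bar u^k$ first, with $x^k$ in place of $\bar x^k$ in (9). It then uses $\bar u^k$ in place of $u^k$ in (6), and takes

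$$d^k=(g_1^k,\dots,g_n^k,\ \beta_kz_u^k+Q(x^k-\bar x^k)).$$

**Theorem 5.1.** *Let Assumption 2.1 hold with every $F_i$ Lipschitz continuous. Then statements (a)–(c) of Theorem 3.1 hold for every infinite run of the dual-first method that satisfies (3), (7) and (8).*

**Proof.** The two resolvent steps now give

$$g_i\in F_i(\bar x_i)+A_i(\bar x_i)+Q_i^*\bar u,\qquad\beta z_u+Q(x-\bar x)\in B^{-1}(\bar u)-Q\bar x+q .$$

Thus $d\in T(\bar w)$. In $\langle z,d\rangle$ only the sign of the terms $\langle Q_iz_i,z_u\rangle$ changes, so the estimates of Lemma 3.1 apply. The proof of Theorem 3.1 uses only (13), the definition of $\gamma_k$ and the update (11). □

## 6. Conclusions

For problems with a primal–dual solution and runs with bounded $\beta_k$, the three relations (13) carry the whole analysis of Dong's methods. The divergence condition (2) gives convergence in finite dimensions. Together with (4), it gives weak convergence in every Hilbert space.

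The examples show that neither (3) nor (4) can be omitted. We do not claim that (4) is the weakest possible repair. We have also not decided whether (2) alone suffices when the steplengths and $\beta_k$ are constant.

## Appendix A

**Fact A1** ([3]). *Let $S$ and $S'$ be maximal monotone operators on a real Hilbert space.*

*(i) An everywhere defined continuous monotone map is maximal monotone. If $\operatorname{dom}S\cap\operatorname{int}\operatorname{dom}S'\ne\emptyset$, then $S+S'$ is maximal monotone (Corollaries 20.28 and 25.5).*

*(ii) The resolvent $J=(I+S)^{-1}$ is single-valued and everywhere defined, and both $J$ and $I-J$ are nonexpansive (Theorem 21.1 and Chapter 23).*

*(iii) The closure of $\operatorname{dom}S$ is convex (Corollary 21.14).*

*(iv) $S$ is not locally bounded at any boundary point of its domain (the Rockafellar–Veselý theorem, Chapter 21).*

**Remark A1.** In [6], $F_i$ may formally be a maximal monotone operator that is single-valued and continuous on a smaller domain. By (iv), that domain is open, and it meets $\operatorname{dom}A_i$ because $Z\ne\emptyset$. So $F_i+A_i$ and $T$ are still maximal monotone by (i). Algorithm 2.2 then projects onto $\operatorname{dom}(F_i+A_i)$, which is assumed closed in [6] and is convex by (iii). Section 3 applies unchanged to every infinite run.

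**Lemma A1.** *The back-tracking in either algorithm ends after finitely many trials.*

**Proof.** In Algorithm 2.1, test (7) holds as soon as $\alpha\kappa_i\le1-\rho$.

For Algorithm 2.2, fix a block and drop its index. We show that all sufficiently small $\alpha$ pass. Put $h=F(x)+Q^*u$ and take $a\in A(x)$. Since $x=(I+\alpha A)^{-1}(x+\alpha a)$, we have $\|z\|\le\alpha\|a+h\|$. Hence $\bar x\to x$ as $\alpha\to0$.

Choose $\eta\in(0,1-\rho]$ with $(1+\eta)^2\le\tau(1-\eta)$. Both tests hold if $\alpha\|F(x)-F(\bar x)\|\le\eta\|z\|$. Suppose that this inequality fails along a sequence $\alpha\to0$. Then $z/\alpha\to0$ along it, by continuity of $F$. Since $z/\alpha-h\in A(\bar x)$, maximality gives $-h\in A(x)$. But then $z=0$ for every $\alpha$, and the inequality holds, a contradiction. □

**Remark A2.** In Algorithm 2.1, condition (3) can be arranged as follows. For $i>l$, the proof above gives $\alpha_{i,k}\ge\min\{\alpha_{i,-1},t(1-\rho)/\kappa_i\}$. Such a steplength can increase only if $F_i$ is strongly monotone, say with modulus $\mu$, and then (7) gives $\alpha_{i,k}\le(1-\rho)/\mu$ unless $z_i^k=0$. Do not enlarge it when $z_i^k=0$, and keep the free steplengths ($i\le l$) in a compact subset of $(0,\infty)$. The right-hand side of (8) is then bounded.
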